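# No Step Size Is Small Enough: Unbounded Training Loss of Gradient Descent on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow never increases the training loss, so one expects gradient descent (GD) to keep the loss at least bounded once the step size is small. General theorems of this kind assume smoothness, coercivity or bounded iterates. We show that without such assumptions the statement fails for two-layer ReLU networks with the logistic loss. For every width $m$ we construct a realizable dataset of ten points on which, with probability $1-O(1/m)$ over the He initialization, full-batch GD has unbounded training loss for every step size $\gamma\in(0,1]$ simultaneously. The loss has rare spikes of height $\Theta(\gamma\log t)$, each of which is a run of a perceptron algorithm inside a neuron. With step sizes $\gamma/\log^\alpha(t+e)$, the loss on this dataset is unbounded if and only if $\alpha<1$. With three layers the failure can be permanent: on a four-point example, every small step size either sends the loss to infinity or collapses the network to zero, depending on the middle activation.

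## 1 Introduction

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We study full-batch gradient descent on the logistic loss,
$$
\theta_{t+1}=\theta_t-\gamma_t\nabla L(\theta_t),\qquad L(\theta)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_if(x_i;\theta)}\bigr).\tag{GD}
$$
Our main model is the two-layer ReLU network with both layers trained:
$$
f(x;\theta)=\sum_{j=1}^m v_j\,\sigma(u_j^\top x),\qquad \sigma(s)=\max\{s,0\}.\tag{1}
$$
As in backpropagation, we set $\sigma'(0)=0$.

When the loss blows up, the usual remedy is to reduce the step size. The justification comes from continuous time: $L$ is nonincreasing along every solution of the subgradient flow $\dot\theta\in-\partial L(\theta)$ (Davis et al., 2020). However, GD is guaranteed to follow the flow only over finite horizons. How far the flow represents GD is a basic open question in the theory of deep learning (Elkabetz & Cohen, 2021). We consider a very weak infinite-horizon form of it.

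> *Fix a dataset, a ReLU network and a typical initialization. Does the training loss of GD stay bounded when the step size is small enough?*

The question does not ask for convergence, and it allows the step size to depend on the data and the initialization. We show that the answer is no.

### 1.1 Previous work: when small steps are safe

For a linear model, $L$ is smooth and small steps decrease it. For nonconvex objectives definable in an o-minimal structure, a class that contains $L$, there are three kinds of general guarantee.

- If the gradient is locally Lipschitz and the flow has bounded trajectories, then GD with small steps converges (Josz, 2023).
- If the objective is locally Lipschitz and coercive, then small constant steps eventually keep the iterates near the critical set (Josz & Lai, 2024a).
- If the iterates are assumed to be bounded, then suitable vanishing steps make the loss converge (Davis et al., 2020; Bolte & Pauwels, 2021).

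None of these covers (1). Its loss is neither smooth nor coercive, and the logistic loss drives weights to infinity.

On the negative side, Josz & Lai (2024b) show that small constant steps can leave a neighborhood of a spurious local minimum of a ReLU network. This instability is local. Patel & Berahas (2024) obtain divergence on a smooth objective that is built around a given step-size sequence. To our knowledge, no neural network training problem was known on which the loss is unbounded for all small step sizes.

### 1.2 Contributions

♠ **Unbounded loss for every small step size.** We give one dataset of ten points on which, for every width, GD has unbounded loss from an open set of initializations that does not depend on the step size (Theorem 4.1). With two scale parameters of the dataset chosen according to the width, the same holds with high probability from the He initialization (Theorem 4.2).

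♣ **The order of the spikes.** We prove matching upper and lower bounds of order $\gamma_t\log t$. Thus vanishing step sizes can fail too, and on our dataset the threshold is $1/\log t$.

♦ **Permanent failure with three layers.** On a four-point dataset, every small constant step size leads to doubly exponential divergence if the middle layer is linear, and to the zero network if it is a ReLU (Theorem 5.1).

## 2 From the Logistic Loss to Perceptron Steps

Write $x_i=\rho a_i$ with a scale $\rho>0$, and put $\eta_t=\rho\gamma_t/n$. The *residual* of sample $i$ is
$$r_i=\frac1{1+e^{y_if(x_i;\theta_t)}}.$$
We usually consider one neuron $(u,v)$ and drop its index. Sample $i$ is *active* for this neuron if $u^\top a_i>0$. With $\Delta$ denoting the change in one step, (GD) reads
$$
\Delta u=\eta_t\,v\,G,\qquad \Delta v=\eta_t\,u^\top G,\qquad G=\sum_{i\text{ active}}r_iy_ia_i.\tag{2}
$$

Tyurin (2026) shows, for networks without activations, that updates of this form reduce to generalized perceptron steps as the weights become large. We use the same reading of (2), but do not need to take a limit. If all output weights are positive, then $f\ge0$ and therefore
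$$
r_i\in(0,\tfrac12]\ \text{ if }y_i=1,\qquad r_i\in[\tfrac12,1)\ \text{ if }y_i=-1.\tag{3}
$$
An active negative sample is then misclassified. It triggers a perceptron update of size proportional to $\eta_tv$, however small its activation is.

The imbalance $D=\|u\|^2-v^2$ is conserved by the flow (Du et al., 2018). Since $u^\top\Delta u=v\,\Delta v$, under GD it satisfies
$$
\Delta D=\|\Delta u\|^2-(\Delta v)^2\ \ge\ -\eta_t^2\|G\|^2D.\tag{4}
$$
In particular, $D\ge0$ is preserved when $\eta_t\|G\|\le1$.

## 3 A Ten-Point Dataset and Its Properties

Write vectors of $\mathbb R^6$ as $(w,\zeta)$, with $w\in\mathbb R^4$ and $\zeta\in\mathbb R^2$. Let $z$ be the last coordinate. Fix $0<\varepsilon\le1/32$ and put $\lambda=\varepsilon/32$. The dataset $\mathcal S(\varepsilon,\rho)$ consists of the following points, multiplied by $\rho$:
$$
\begin{aligned}
&\text{label }+1:&&(\pm e_k,\,0,\,\lambda),\quad k=1,\dots,4;\\
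&\text{label }-1:&&p=\varepsilon\,(\mathbf 0,\,16,\,8),\qquad q=\varepsilon\,(\mathbf 0,\,-2,\,1).
\end{aligned}
$$
The three-neuron network $\sigma(\mathbf 1^\top w)+\sigma(-\mathbf 1^\top w)-\sigma(z)$ classifies it with a positive margin.

Every positive sample has a positive inner product with $p$ and with $q$. We also have
$$
p^\top q=-24\varepsilon^2,\qquad \|q\|^2=5\varepsilon^2,\qquad u^\top(p+8q)=16\varepsilon z.\tag{5}
$$
Each $w$-coordinate of $G$ lies in $[-1,1]$. The $\zeta$-part of $G$ has norm at most $8\lambda+\|p\|+\|q\|\le21\varepsilon$. Hence $\|G\|\le3$.

We use the step sizes
$$
\gamma_t=\gamma\,\Lambda_t^{-\alpha},\qquad \Lambda_t=\log(t+e),\qquad \alpha\ge0,\qquad 0<\gamma\rho\le10^{-9}\varepsilon^3.\tag{6}
$$
Constant step sizes correspond to $\alpha=0$. Note that $\eta_t\le\eta_0\le10^{-10}\varepsilon^3$.

For a neuron with $u=(w,\zeta)$, let $H=\|w\|_\infty$. We call $\theta$ *aligned* if every neuron satisfies
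$$
v>0,\qquad 0\le D\le H^2/8,\qquad \|\zeta\|\le H/2.
$$
The set of aligned points has nonempty interior. A time is a *mistake* for a neuron if $p$ or $q$ is active for it, and is *quiet* otherwise.

**Proposition 3.1.** *Assume (6), and let some iterate $\theta_T$ be aligned. Then every neuron satisfies the following for all $t\ge T$.*

1. $\|\zeta_t\|\le H_t$ *and* $H_t/2\le\|u_t\|/2\le v_t\le\|u_t\|\le3H_t$.
2. $H_t\le H_{t+1}\le(1+3\eta_t)H_t$ *and* $|\Delta v_t|\le6\eta_tv_t$.
3. *Let $\kappa_t=\varepsilon\eta_tv_t$. Then $0\le\Delta z_t\le\kappa_t/8$ at a quiet time, and $\Delta z_t\le-3\kappa_t/8$ at a mistake.*
4. $\sum_{s=T}^{t}\|\Delta u_s\|\le500H_t/\varepsilon$.
5. $\|\zeta_t\|^2\le\|\zeta_T\|^2+\frac12(\varepsilon H_t/1000)^2$.

Thus (3) holds from time $T$ on. The weights then grow at the rate familiar from separable problems. Let $\bar H_t$ be the largest value of $H_t$ among the neurons.

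**Proposition 3.2.** *Under the same assumptions, for all large $t$,*
$$
\frac{\Lambda_t}{20\rho m}\le\bar H_t^2\le\frac{32\Lambda_t}{\rho}.
$$

Both propositions are proved in Appendix A.

## 4 Unbounded Loss for Every Small Step Size

**Theorem 4.1 (Fixed dataset).** *Run (GD) on $\mathcal S(\varepsilon,\rho)$ with any width $m$ and step sizes (6). Suppose that some iterate, for instance $\theta_0$, is aligned.*

1. *If $\alpha\le1$, then for infinitely many $t$,*
$$L(\theta_t)\ge\frac{\varepsilon^2\rho}{16000\,m}\,\gamma_t\Lambda_t.$$
2. *There is an absolute constant $C$ such that, for all large $t$,*
$$L(\theta_t)\le\log2+Cm\varepsilon^2\rho\,\gamma_t\Lambda_t.$$
3. *As $t\to\infty$, only $O(\Lambda_t^{\alpha+1/2})$ of the first $t$ iterates have loss above $\log2$.*

*In particular, $\sup_tL(\theta_t)=\infty$ if and only if $\alpha<1$.*

In the He initialization (He et al., 2015), all weights are independent, with $u_j\sim\mathcal N(0,\frac2dI)$ and $v_j\sim\mathcal N(0,\frac2m)$.

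**Theorem 4.2 (Random initialization).** *For every $m\ge2$ there are $\varepsilon,\rho\ge m^{-O(1)}$ such that $\mathcal S(\varepsilon,\rho)$ lies in the unit ball and the following holds with probability $1-O(1/m)$ over the He initialization. The conclusions of Theorem 4.1 hold simultaneously for all $\gamma\in(0,1]$ and all $\alpha\ge0$. In particular,*
$$\limsup_{t\to\infty}L(\theta_t)=\infty\qquad\text{for every constant step size }\gamma\in(0,1].$$

**Discussion.** The network can have far more neurons than samples, the data are realizable, and the updates involve no sampling noise. Along the flow from the same starting point, the loss is nonincreasing and converges. Reducing a constant step size only reduces the coefficient of $\log t$ in the height of the spikes.

These results are asymptotic: the lower bound exceeds $\log 2$ only when $\log t$ is at least of order $1/\gamma$. In the example, $p$ and $q$ never have a positive margin after alignment. Also, scaling the inputs by $\rho$ is equivalent to scaling the weights by $\sqrt\rho$ and the step size by $\rho$, so Theorem 4.2 takes place outside the kernel regime.

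### 4.1 Proof sketch

**(The weights grow.)** The positive samples keep enlarging the network, and $v^2$ is of order $\log t$ for the largest neuron. Because $\lambda>0$, they also push every growing neuron toward the activation boundaries of $p$ and $q$. Their residuals decay, so this motion becomes very slow.

**(The corrections do not slow down.)** By (3), crossing either boundary triggers an update of size proportional to $\eta_tv$. A perceptron run then returns the neuron to the cone where $p$ and $q$ are inactive, and the slow motion resumes.

**(Some corrections overshoot.)** An update on $q$ leaves $u^\top q\ge-5\varepsilon^2\eta v$. An update on $p$ raises $u^\top q$ by at least $12\varepsilon^2\eta v$. When the second follows the first, $q$ is misclassified by an amount proportional to $\eta v^2$, and hence to $\gamma_t\log t$.

For Theorem 4.2, we show that the positive samples first make all output weights positive and large. This happens before the much shorter negative samples have a noticeable effect. The full proofs are in Appendices B and C.

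## 5 Extending to Three Layers

With two layers, a correction changes $u$ by a fraction of order $\gamma$, whatever the size of the weights. With three layers, this fraction grows with the weights. Consider
$$
f(x;\theta)=\omega\,\phi\bigl(v\,\sigma(u^\top x)\bigr),\qquad u\in\mathbb R^2,\quad v,\omega\in\mathbb R.
$$

**Theorem 5.1.** *There are four labeled points in the unit disc and a nonempty open set of initializations, all with $L(\theta_0)<\log2$, such that the following holds for every constant step size $\gamma\in(0,1]$.*

1. *If $\phi$ is the identity, then $L(\theta_t)\to\infty$. In fact, $\liminf_t2^{-t}\log L(\theta_t)>0$.*
2. *If $\phi=\sigma$, then after finitely many steps the network is identically zero and GD stops, with loss $\log2$.*

In both cases the flow keeps the loss at most $L(\theta_0)$. The proof is in Appendix D.

## 6 Related Work

**Large step sizes.** Loss spikes are usually studied through the catapult mechanism and the edge of stability (Lewkowycz et al., 2020; Cohen et al., 2021). On separable data, logistic regression converges for every constant step size (Wu et al., 2024). On nonseparable data, large steps can lead to cycles (Meng et al., 2024). Nguyen et al. (2026) exhibit a spike proportional to a large step size in a small ReLU classifier. Our spikes occur at arbitrarily small step sizes, recur forever and grow.

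**Late-phase dynamics.** Lyu & Li (2020) and Schechtman & Schreuder (2025) describe homogeneous networks once all samples have positive margin. Theorem 4.1 shows what can happen when two samples remain at margin zero.

**Early alignment.** Small initializations align neurons before the loss changes much (Maennel et al., 2018), and this can trap arbitrarily wide networks at spurious stationary points (Boursier & Flammarion, 2025). Appendix C uses an early phase of this kind.

**Perceptron arguments.** We repeatedly compare linear progress with a sum of squared step lengths. This is the argument of Block (1962) and Novikoff (1962).

## 7 Conclusion

A small step size does not suffice to keep the training loss of a ReLU network bounded, even with two layers, realizable data and random initialization. General stability theorems for these networks therefore need an additional hypothesis, such as coercivity. Our networks have no bias terms, and the construction uses both the ReLU kink and the unbounded weights produced by the logistic loss. We do not resolve the question for smooth activations or for the squared loss. We also do not know whether $\gamma\log t$ is the fastest possible growth for two layers on a fixed dataset with small steps.

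## References

- Block, H. D. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 1962.
- Bolte, J. and Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.
- Boursier, E. and Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., and Talwalkar, A. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- Elkabetz, O. and Cohen, N. Continuous vs. discrete optimization of deep neural networks. *NeurIPS*, 2021.
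- He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. *ICCV*, 2015.
- Josz, C. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 2023.
- Josz, C. and Lai, L. Global stability of first-order methods for coercive tame functions. *Mathematical Programming*, 2024a.
- Josz, C. and Lai, L. Sufficient conditions for instability of the subgradient method with constant step size. *SIAM Journal on Optimization*, 2024b.
- Lewkowycz, A., Bahri, Y., Dyer, E., Sohl-Dickstein, J., and Gur-Ari, G. The large learning rate phase of deep learning: The catapult mechanism. arXiv preprint, 2020.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv preprint, 2018.
- Meng, S. Y., Orvieto, A., Cao, D. Y., and De Sa, C. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv preprint, 2024.
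- Nguyen, Q., Yadav, R., Mody, P., and Schmidt, M. A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.
- Novikoff, A. B. J. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Patel, V. and Berahas, A. S. Gradient descent in the absence of global Lipschitz continuity of the gradients. *SIAM Journal on Mathematics of Data Science*, 2024.
- Schechtman, S. and Schreuder, N. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. *COLT*, 2025.
- Tyurin, A. Gradient descent as a perceptron algorithm: Understanding dynamics and implicit acceleration. *ICML*, 2026. arXiv:2512.11587.
- Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

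## Appendix A. Proofs of the Propositions

For a given neuron, let
$$\pi_t=\eta_tv_t\sum_{i\text{ active},\ y_i=1}r_i$$
be the total weight of the positive samples in step $t$. Under (3) we have $\pi_t\le4\eta_tv_t$. The positive samples therefore contribute $\lambda\pi_t\le\kappa_t/8$ to $\Delta z_t$.

### A.1 Proof of Proposition 3.1

Item 1 holds at time $T$ by alignment. Assume that it holds for all neurons at times $T,\dots,t$, so that (3) holds at these times. We prove items 2–4 at time $t$, and then items 5 and 1 at time $t+1$.

**Item 2.** Take $k$ with $|w_k|=H$. Since $\lambda|z|<H$, exactly one of the samples $(\pm e_k,0,\lambda)$ is active, namely the one whose sign agrees with $w_k$. Hence $|w_k|$ increases. Every coordinate of $w$ changes by at most $\eta_tv\le3\eta_tH$. Finally, $|\Delta v|\le3\eta_t\|u\|\le6\eta_tv$.

**Item 3.** The positive samples contribute a number in $[0,\kappa_t/8]$ to $\Delta z$. By (3), an active negative sample contributes at most $-\kappa_t/2$.

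**Item 4.** Let $\psi(u)=\|w\|_1-16z/\varepsilon$. We claim that $\Delta\psi\ge\|\Delta u\|/4$ at each of the steps $T,\dots,t$.

At a quiet time, (5) gives $z\le0$. Every active positive sample then agrees in sign with its coordinate of $w$. Thus $\Delta\|w\|_1=\pi$ and $\Delta z=\lambda\pi$. This gives $\Delta\psi=\pi/2$, while $\|\Delta u\|\le2\pi$.

At a mistake, each coordinate of $w$ changes by at most $\eta v/2$. By item 3,
$$\Delta\psi\ge-2\eta v+6\eta v\ge\|\Delta u\|.$$

This proves the claim. Now $|\psi(u)|\le17\|u\|/\varepsilon$, $\|u_T\|\le3H_t$ and $\|u_{t+1}\|\le4H_t$. Summing the claim gives item 4.

**Items 5 and 1.** Each of these steps has length at most $9\eta_0H_t$. By item 4 and (6),
$$
\sum_{s=T}^t\|\Delta u_s\|^2\le\frac{4500\,\eta_0}{\varepsilon}H_t^2\le\frac12\Bigl(\frac{\varepsilon H_t}{1000}\Bigr)^2.\tag{7}
$$
At each step,
$$
\zeta^\top\Delta\zeta=\lambda\pi z-\eta v\bigl(r_p\,\sigma(u^\top p)+r_q\,\sigma(u^\top q)\bigr)\le0.
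$$
This is immediate if $z\le0$. If $z>0$, it follows from $\lambda\pi\le\varepsilon\eta v/8$, from (3), and from the bound $\sigma(u^\top p)+\sigma(u^\top q)\ge2\varepsilon z$ given by (5).

Hence $\Delta\|\zeta\|^2\le\|\Delta u\|^2$, and (7) gives item 5 at time $t+1$. Since $\|\zeta_T\|\le H_T/2$, we obtain $\|\zeta_{t+1}\|\le H_{t+1}$ and $\|u_{t+1}\|\le\sqrt5H_{t+1}$.

By (4) and (7),
$$0\le D_{t+1}\le H_T^2/8+H_t^2/2\le\tfrac34\|u_{t+1}\|^2.$$
Also $v_{t+1}>0$ by item 2. Therefore $\|u_{t+1}\|/2\le v_{t+1}\le\|u_{t+1}\|$, which completes the induction. ∎

### A.2 Proof of Proposition 3.2

**Lower bound.** Since $\|a_i\|\le2$, every output is at most $18\rho m\bar H_t^2$. Every positive residual is therefore at least $\frac12e^{-18\rho m\bar H_t^2}$. The coordinate attaining $\bar H_t$ grows by $\eta_tvr_i$ for a positive sample $i$, where $v\ge\bar H_T/2$. Summing, and using the monotonicity of $\bar H_t$ and $\eta_t$, we get
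$$
\bar H_t\ge\tfrac14(t-T)\,\eta_t\,\bar H_T\,e^{-18\rho m\bar H_t^2}.
$$
If $\bar H_t^2<\Lambda_t/(20\rho m)$, the exponential is at least $(t+e)^{-0.9}$. The inequality is then impossible for large $t$.

**Upper bound.** Suppose that $\bar H_{s+1}>\bar H_s$, and consider a neuron and a coordinate $k$ attaining $\bar H_{s+1}$. At time $s$, this neuron has $|w_k|\ge\bar H_s/2$, $\lambda|z|\le\bar H_s/4$ and $v\ge\bar H_s/4$. Exactly one of $(\pm e_k,0,\lambda)$ is active for it, and the network output on that sample is at least $\rho\bar H_s^2/16$. Hence
$$
\log\bar H_{s+1}-\log\bar H_s\le3\eta_0\,e^{-\rho\bar H_s^2/16}.
$$
Fix $t$ so large that $\bar H_T^2<16\Lambda_t/\rho$. The step in which $\bar H^2$ first reaches $16\Lambda_t/\rho$ adds at most $3\eta_0$ to $\log\bar H$. Each later step adds at most $3\eta_0/t$. Thus $\bar H_t^2\le16e^{12\eta_0}\Lambda_t/\rho\le32\Lambda_t/\rho$. ∎

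## Appendix B. Proof of Theorem 4.1

### B.1 Full proof

**Part 1.** Let $\beta=1/(20\rho m)$. By Proposition 3.2, some fixed neuron satisfies $H_t^2\ge\beta\Lambda_t$ for infinitely many $t$. We follow this neuron. Its $H_t$ tends to infinity. By Proposition 3.1(5), $\|\zeta_t\|\le\varepsilon H_t/1000$ from some time $s_0\ge T$ on.

Divide the later times into *episodes*. Given the start $s_i$ of an episode, let $t_1\ge s_i$ be the first time at which $q$ is active. Let $t_2\ge t_1$ be the first time at which $p$ is active, and put $s_{i+1}=t_2+1$. These times are finite by Lemma B.1. The same lemma and Proposition 3.1(2) give
$$H_{s_{i+1}}^2\le1.1^4(1+3\eta_0)^2H_{s_i}^2\le1.5\,H_{s_i}^2.$$
Let $X_i=H_{s_i}^2/\Lambda_{s_i}$. The last inequality implies $\limsup_iX_i\ge2\beta/3$.

Call an episode *short* if $\Lambda_{s_{i+1}}\le1.9\Lambda_{s_i}$. Any other episode has $X_{i+1}\le0.8X_i$. There are infinitely many short episodes with $X_{i+1}\ge\beta/2$. Otherwise we would eventually have $X_{i+1}\le\max\{0.8X_i,\beta/2\}$, and hence $\limsup_iX_i\le\beta/2$.

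Take such an episode, and let $t'$ be the last time in $[t_1,t_2]$ at which $q$ is active. Since $\alpha\le1$, we have $\eta_{t'}\le1.9\eta_{t_2}$. All times strictly between $t'$ and $t_2$ are quiet, and $v$ does not decrease at a quiet time. Proposition 3.1(2) therefore gives $v_{t'}\le1.01v_{t_2}$.

We now track $u^\top q$, which is positive at time $t'$, through the steps $t',\dots,t_2$. The only term of (2) that lowers it is the term of $q$ at time $t'$. The term of $p$ at time $t_2$ raises it. By (3) and (5),
$$
u_{t_2+1}^\top q\ge-5\varepsilon^2\eta_{t'}v_{t'}+12\varepsilon^2\eta_{t_2}v_{t_2}\ge2\varepsilon^2\eta_{t_2}v_{t_2}.
$$
Put $t=t_2+1$. All other neurons have nonnegative outputs. Using $v_{t_2}\ge v_t/2$, $v_t\ge H_t/2$ and $H_t^2\ge\beta\Lambda_t/2$, we obtain
$$
f(\rho q;\theta_t)\ge\rho\varepsilon^2\eta_tv_t^2\ge\frac{\varepsilon^2\eta_t\Lambda_t}{160\,m}.
$$
Part 1 follows because $L(\theta_t)\ge f(\rho q;\theta_t)/10$ and $\eta_t=\rho\gamma_t/10$.

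**Part 3.** By Proposition 3.1(3), a mistake at a time in $[T,t]$ moves the neuron by at least $\frac3{16}\varepsilon\eta_tH_T$. Its total path length is $O(\sqrt{\Lambda_t})$ by Propositions 3.1(4) and 3.2. Each neuron therefore makes $O(\Lambda_t^{\alpha+1/2})$ mistakes up to time $t$.

At a time after $T$ that is quiet for all neurons, $f$ vanishes on the negative samples and is nonnegative on the positive ones. The loss is then at most $\log2$.

**Part 2.** Let $t$ be large, and consider a neuron for which $t$ is a mistake. By the count above, its last quiet time $t_0<t$ satisfies $t_0\ge t/2$. Thus $\eta_s\le2\eta_t$ and $\kappa_s\le6\varepsilon\eta_tH_t$ on $[t_0,t]$. Lemma B.2 gives
$$\sigma(u_t^\top x)=O(\varepsilon^2\eta_tH_t)\qquad\text{for }x\in\{p,q\},$$
with an absolute constant. Summing over the neurons and applying Proposition 3.2, we get $f(\rho x;\theta_t)=O(m\varepsilon^2\eta_t\Lambda_t)$. A positive sample has loss at most $\log2$, and a negative sample has loss at most $\log2+f$. ∎

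### B.2 Lemmas

Both lemmas concern one neuron, under the assumptions of Proposition 3.1.

**Lemma B.1.** *Let $t_0\ge T$ and $\|\zeta_{t_0}\|\le\varepsilon H_{t_0}/1000$. If a fixed $x\in\{p,q\}$ is inactive at all times in $[t_0,t_1)$, then $H_{t_1}\le1.1H_{t_0}$.*

*Proof.* We may assume $t_1>t_0$. The last coordinate of $x$ equals $\|x\|/\sqrt5$. Since $p^\top q<0$, every step at which $x$ is inactive satisfies $x^\top\Delta u_s\ge\lambda\pi_s\|x\|/\sqrt5$. Also $x^\top u_{t_1-1}\le0$ and $x^\top u_{t_0}\ge-\|x\|\|\zeta_{t_0}\|$. Hence
$$
\sum_{s=t_0}^{t_1-2}\pi_s\le\frac{\sqrt5\,\|\zeta_{t_0}\|}{\lambda}\le0.072\,H_{t_0}.
$$
Since $\Delta H_s\le\pi_s$, we get $H_{t_1}\le1.072(1+3\eta_0)H_{t_0}$. ∎

**Lemma B.2.** *Let $t>t_0\ge T$. Suppose that $t_0$ is quiet and that $t_0+1,\dots,t-1$ are mistakes. Put $\bar\kappa=\max_{t_0\le s<t}\kappa_s$. Then $u_t^\top x\le C\varepsilon\bar\kappa$ for $x\in\{p,q\}$, with an absolute constant $C$.*

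*Proof.* Let $S=\sum_{s=t_0}^{t-1}\kappa_s$. By Proposition 3.1(3), $z_s-z_{t_0}\le\bar\kappa/8$ throughout, and
$$z_{t_0}-z_t\ge\tfrac38S-\tfrac12\bar\kappa.$$
A negative sample $x$ that is active at time $s$ has $x^\top(u_s-u_{t_0})>0$. Therefore
$$(\zeta_s-\zeta_{t_0})^\top\Delta\zeta_s\le\lambda\pi_s(z_s-z_{t_0})\le\bar\kappa\kappa_s/64.$$
Together with $\|\Delta\zeta_s\|\le21\kappa_s$, this gives $\|\zeta_t-\zeta_{t_0}\|^2\le442\,\bar\kappa S$.

Comparing the two bounds gives $\frac38S-\frac12\bar\kappa\le\sqrt{442\bar\kappa S}$. Hence $S=O(\bar\kappa)$ and $\|\zeta_t-\zeta_{t_0}\|=O(\bar\kappa)$. The lemma follows from $u_{t_0}^\top x\le0$ and $\|x\|\le18\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.2

Set
$$
A=5\log(32m^2),\qquad B=2m\,e^{3(A+1)},\qquad \varepsilon=\frac1{400\,mB(A+1)},\qquad \rho=10^{-9}\varepsilon^3.
$$
Then $\varepsilon,\rho\ge m^{-O(1)}$, the data lie in the unit ball, and (6) holds for every $\gamma\le1$.

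**The good event.** Consider the event that every neuron initially satisfies
$$
H_0\ge1/m,\qquad \|u_0\|\le m,\qquad |v_0|\le H_0/2.\tag{8}
$$
The four coordinates of $w_0$ are independent and have densities bounded by one, so $\Pr(H_0\le h)\le(2h)^4$. For one neuron, the three conditions fail with probabilities at most $16/m^4$, $2/m^2$ and $256\,\mathbb Ev_0^4=O(1/m^2)$. Hence (8) holds for all neurons with probability $1-O(1/m)$. This event does not involve $\gamma$ or $\alpha$.

Assume (8), and let $T$ be the first time with $\sum_{s<T}\eta_s\ge A$. This sum is at most $A+1$. We show that $\theta_T$ is aligned.

**The residuals stay moderate.** Each step multiplies $\|(u,v)\|$ by at most $1+3\eta_t$. Thus $\|u_t\|,|v_t|\le B$ for $t\le T$. It follows that $|f(x_i;\theta_t)|\le2\rho mB^2\le1$, so all residuals are at least $1/4$.

**Every output weight becomes positive.** Fix a neuron and a coordinate $k$ attaining $H_0$. Let $\varsigma$ be the initial sign of $w_k$, and put $h_t=\varsigma w_{k,t}$ and $\hat h_t=h_t-84\varepsilon B$. Since $84\varepsilon B\le1/(4m)$, we have $\hat h_0\ge\frac34H_0$.

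While $\hat h_t>0$, we have $h_t>\lambda B$. The sample $(\varsigma e_k,0,\lambda)$ is then active, and $(-\varsigma e_k,0,\lambda)$ is not. Let $\mu_t\in[\eta_t/4,\eta_t]$ be $\eta_t$ times the residual of the former. The other positive samples can only increase $v$. Hence
$$
\hat h_{t+1}=\hat h_t+\mu_tv_t,\qquad v_{t+1}\ge v_t+\mu_th_t-21\varepsilon\eta_tB\ge v_t+\mu_t\hat h_t.
$$
This recursion has nonnegative coefficients. We may therefore compare it with the solution of the corresponding equalities, started at $(\frac34H_0,-\frac12H_0)$. With $\Pi_t^\pm=\prod_{s<t}(1\pm\mu_s)$, we get
$$
\hat h_t\ge\frac{H_0}8\bigl(\Pi_t^++5\Pi_t^-\bigr),\qquad v_t\ge\frac{H_0}8\bigl(\Pi_t^+-5\Pi_t^-\bigr).
$$
The first bound keeps $\hat h_t$ positive, so both hold up to time $T$ by induction. Since $\Pi_T^+\ge e^{A/5}=32m^2$ and $0<\Pi_T^-\le1$, we conclude that $H_T\ge4m$ and $v_T>0$.

**The remaining conditions.** We have
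$$\|\zeta_T\|\le m+21\varepsilon B(A+1)\le2m\le H_T/2.$$
By (8) and (4),
$$0\le D_T\le m^2+9\eta_0B^2(A+1)\le2m^2\le H_T^2/8.$$
Thus $\theta_T$ is aligned, and Theorem 4.1 applies. ∎

## Appendix D. Proof of Theorem 5.1

Let $N=2200$. We first choose a large constant $M$, and then a constant $N'\ge N$ that is large in terms of $M$. The samples are $\rho$ times the following points, where $p$ and $q$ are redefined for this appendix:
$$
\begin{aligned}
&\text{label }+1:&&a_+=\tfrac1{20}(1,1);\\
&\text{label }-1:&&a_0=(0,1),\qquad p=N(-1,-M),\qquad q=N'(-1,M).
\end{aligned}
$$
Take $\rho=1/\|q\|$, so that $\eta=\gamma\rho/4\le1/M$. Write $u=(s,z)$. The initializations are those with
$$|s-1|,\ |v-1|,\ |\omega-1|<\frac1{2M},\qquad -\frac1{2M}<z<0.$$
Only $a_+$ is active at such a point, so $L(\theta_0)<\log2$.

Put $P=(v+\omega)/2$, $Q=(v-\omega)/2$ and $g=v\omega=P^2-Q^2$. Let $G$ be as in (2), and let $\mu=\eta\,u^\top G$. If $\phi$ is the identity, or if $v>0$, one step of GD is
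$$
u'=u+\eta gG,\qquad P'=(1+\mu)P,\qquad Q'=(1-\mu)Q.\tag{9}
$$
The bounds (3) hold whenever $g>0$.

### D.1 The slow stage

Let $\tau$ be the first time at which one of the conditions $|z|\le s/M$ and $\eta s\le20/M$ fails. Before $\tau$, the sample $a_+$ is active, and $p$ and $q$ are not. We claim that for all $t\le\tau$,
$$
P>0,\qquad 0.9s^2\le P^2\le1.1s^2,\qquad |Q|\le P/100.\tag{10}
$$
These bounds imply $0.8s^2\le g\le1.1s^2$.

The claim holds initially. Assume it up to a time $t<\tau$. At each of these times $\eta g\le22s/M$, and
$$\Delta s=\pi,\qquad \Delta z=\pi-\kappa.$$
Here $0<\pi\le\eta g/40\le s/M$. Also $\kappa=0$ if $z\le0$, and $\kappa\in[\eta g/2,\eta g]$ if $z>0$. Hence
$$\|\Delta u\|\le2\pi+\kappa=\Delta(3s-z)\le24s/M.$$
The path length through step $t$ is therefore at most $4s_t$, and the sum of the squared step lengths is $O(s_t^2/M)$.

Moreover, $|\mu|=|u^\top\Delta u|/g\le2\|\Delta u\|/s=O(1/M)$. By (9),
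$$
\Delta\bigl(P^2+Q^2-\|u\|^2\bigr)=\mu^2(P^2+Q^2)-\|\Delta u\|^2=O(\|\Delta u\|^2).
$$
Summing gives $P_{t+1}^2+Q_{t+1}^2=(1+O(1/M))s_{t+1}^2$. The product $|PQ|$ is initially $O(1/M)$ and does not increase, and $P_{t+1}\ge P_t/2\ge1/4$. Hence $|Q_{t+1}|=O(1/M)$. All implicit constants are absolute, so (10) follows for large $M$.

The time $\tau$ is finite. Otherwise the weights would be bounded, so $\pi$ would be bounded below and $s$ would diverge.

Next, $z\le s/M$ up to and including time $\tau$. Indeed, $z$ decreases when it is positive, and otherwise its next value is at most $\pi$.

We now show that $z_\tau<-s_\tau/M$. Suppose not, so that $\eta s_\tau>20/M$. Let $t_1$ be the first time with $\eta s\ge10/M$. Then $\eta s_{t_1}\le11/M$. If $z_t>0$ for some $t\in[t_1,\tau)$, then $\kappa\ge4s_t/M$, and so $z_{t+1}\le-2s_t/M<-s_{t+1}/M$, which is excluded. Thus $\Delta z=\Delta s$ throughout $[t_1,\tau)$, and $z_\tau-z_{t_1}\ge0.45s_\tau$. This contradicts $|z|\le s/M$ at both times.

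It follows that the last step had $z_{\tau-1}>0$, and that $s_\tau/M<|z_\tau|\le\eta g_{\tau-1}$. Consequently,
$$
\frac1{2M}\le\eta s_\tau\le\frac{21}M,\qquad -\frac{22s_\tau}M\le z_\tau<-\frac{s_\tau}M.\tag{11}
$$

### D.2 The explosive stage

Rescale by $U=\eta u$ and $\Gamma=\eta^2g$. Then $U'=U+\Gamma G$ and $\mu=U^\top G$. Say that $U$ *faces* $p$ if it is within $30^\circ$ of $(0,-1)$, and that it *faces* $q$ if it is within $30^\circ$ of $(0,1)$. The sample it faces is active, and the other of the two is not.

Suppose that $\Gamma>0$ and that exactly one $x\in\{p,q\}$ is active. Then $G=-rx+\xi$, where $r\in[\frac12,1]$, $\|\xi\|\le2$ and $\|x\|\ge M$. For large $M$, we have $\|x\|/3\le\|G\|\le2\|x\|$, and $-G$ is within $1^\circ$ of the vertical direction nearest to $x$. Together with (9), this gives three facts.

- **(F1)** If $\Gamma\|x\|\ge20\|U\|$, then $U'$ faces the other sample, and $\Gamma\|x\|/4\le\|U'\|\le3\Gamma\|x\|$.
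- **(F2)** If $U$ faces $x$, then $\mu\le-\|U\|\|x\|/4$.
- **(F3)** If $\mu\le-10$ and $|Q/P|\le1/20$, then $|Q'/P'|\le(1+3/|\mu|)\,|Q/P|$ and $\Gamma'\ge\mu^2\Gamma/2$.

**Step $\tau$.** By (10) and (11), the active samples are $a_+$ and $p$, and
$$\|U\|\le\frac{22}M,\qquad \frac1{5M^2}\le\Gamma\le1,\qquad U^\top p\le\frac{462N}M.$$
Thus $\Gamma\|p\|\ge N/(5M)\ge20\|U\|$, and $U_{\tau+1}$ faces $q$ by (F1).

For large $M$ we also have $|\mu|\le1/10$. At time $\tau+1$, therefore, $P>0$, $|Q/P|\le1/50$ and $\Gamma_\tau/2\le\Gamma_{\tau+1}\le2\Gamma_\tau$. Both $\Gamma_{\tau+1}$ and $\|U_{\tau+1}\|$ lie between positive constants that do not depend on $N'$, on $\gamma$ or on the initialization.

**Step $\tau+1$.** For large $N'$, facts (F1)–(F3) apply with $x=q$. They give $\mu=-\Omega(N')$, $\|U_{\tau+2}\|=\Theta(N')$ and $\Gamma_{\tau+2}=\Omega(N'^2)$. Also $U_{\tau+2}$ faces $p$, and $|Q_{\tau+2}/P_{\tau+2}|\le1/40$.

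Up to time $\tau+1$ we had $v>0$, so (9) was valid for both choices of $\phi$. Now
$$v_{\tau+2}=v_{\tau+1}+\mu\,\omega_{\tau+1}<0.$$
If $\phi=\sigma$, the network and its gradient vanish from this time on. This proves part 2.

**Later steps.** Let $\phi$ be the identity. We show by induction that, for $t\ge\tau+2$, the vector $U_t$ faces $p$ or $q$, and
$$
\|U_t\|\ge1000\cdot5^{\,t-\tau-2},\qquad \Gamma_t\ge20\|U_t\|,\qquad |Q_t/P_t|\le1/20.
$$
This holds at time $\tau+2$ for large $N'$.

Suppose it holds up to time $t$, and let $x$ be the sample that $U_t$ faces. By (F1), $U_{t+1}$ faces the other sample, and $\|U_{t+1}\|\ge\Gamma_t\ge5\|U_t\|$. By (F2) and (F3),
$$
\Gamma_{t+1}\ge\frac{\Gamma_t\|U_t\|^2\|x\|^2}{32}\ge60\,\Gamma_t\|x\|\ge20\|U_{t+1}\|
$$
and
$$
\Bigl|\frac{Q_{t+1}}{P_{t+1}}\Bigr|\le\frac1{40}\prod_{i=\tau+2}^{t}\Bigl(1+\frac{12}{\|U_i\|}\Bigr)\le\frac1{20}.
$$
This completes the induction.

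The same inequalities give $\Gamma_{t+1}\ge\Gamma_t\Gamma_{t-1}^2$ for $t\ge\tau+3$. Hence $\liminf_t2^{-t}\log\Gamma_t>0$. Finally, the negative sample $x$ that $U_t$ faces gives
$$
L(\theta_t)\ge\frac14f(\rho x;\theta_t)=\frac{\rho}{4\eta^3}\,\Gamma_t\,U_t^\top x\ge\frac{\rho}{4\eta^3}\,\Gamma_t,
$$
which proves part 1. ∎
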